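# MIXTURE LIKELIHOODS WITH ONE SPARE ATOM: A SHORT PROOF OF LINDSAY'S THEOREM

Claude

*Autonomous unpublished manuscript*

*Abstract.* Suppose that a sample from a mixture has $K$ distinct values, that the set of atomic likelihood vectors is compact, and that the likelihood is not identically zero. Lindsay (1983) showed that some maximum likelihood estimator of the mixing distribution has at most $K$ support points, that the fitted likelihood vector is unique, and that a gradient inequality characterizes the maximizers. These results are proved here in one short argument, which maximizes over mixtures of $K+1$ atoms. A single linear dependence frees one atom, and moving the free atom shows that the maximum is global. No theorem on convex hulls, separation, or weak compactness of measures is used.

*Key words and phrases.* Mixture, maximum likelihood, support size, gradient function.

## 1. Introduction

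The basic theorem on the maximum likelihood estimator of a mixing distribution is usually proved in two stages. Convex geometry first supplies a maximizer with few support points, and differentiation then characterizes it. In this paper the gradient condition is established for the solution of a finite mixture problem, and existence in the unrestricted problem follows from it. With the steps in this order, the convex geometry is not needed.

The setting is that of Lindsay (1983). A family of densities $f_\theta$ is indexed measurably by a space $\Omega$ whose one-point sets are measurable. Write $\mathscr M$ for the probability measures on $\Omega$, $\delta(\theta)$ for the unit mass at $\theta$, and $f_Q=\int f_\theta\,dQ(\theta)$ for $Q\in\mathscr M$. A sample of size $n$ takes the distinct values $y_1,\dots,y_K$ with multiplicities $n_1,\dots,n_K$, so that its likelihood is

$$L(Q)=\prod_{k=1}^K f_Q(y_k)^{n_k}.$$

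It is assumed throughout that

$$\text{for each } k \text{ there is a } \theta \text{ with } f_\theta(y_k)>0. \tag{1.1}$$

This condition is tacit in Lindsay's paper. If it fails, then $L\equiv0$ and every $Q$ is a maximizer.

The main result of that paper is its Theorem 3.1, on existence, support size and uniqueness of the fit. Its companion, Theorem 4.1, is the gradient characterization. Both are proved in full below, under the same numbers.

Earlier results are due to Simar (1976) for Poisson mixtures and Laird (1978) under regularity conditions. Lindsay drew his general argument from optimal design, referring to Silvey (1980) and Whittle (1973); see also Lindsay (1995). The same route is followed by Jiang and Guntuboyina (2021), and it is the simplest earlier proof known to me. Written out, it requires

1. Carathéodory's theorem, which is proved by repeated elimination of points;
2. the compactness of the convex hull of a compact set;
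3. the fact that this hull contains the mean of every probability measure on the set;
4. a support hyperplane at the optimum, within which Carathéodory's theorem is applied again to lower the count from $K+1$ to $K$.

The gradient condition is then derived separately; Polyanskiy and Wu (2020, Section 2) give a concise derivation for a given maximizer. The proof below keeps that derivation. It replaces all of items 1–4 by one use of the fact that $K+1$ vectors in $\mathbb R^K$ are linearly dependent.

The individual devices are not new. Removing a point by means of a linear dependence is the classical step in the proof of Carathéodory's theorem. Adding a small mass at a new point is the vertex direction step of Wynn (1970) and Fedorov (1972). The closest precedent for combining the two is the work of Haeffele and Vidal (2015, 2017) on factorization problems. They show that a local minimum with a vanishing component is global, and that a linear dependence makes a component vanish when there are enough components. Their 2015 framework assumes that the unrestricted problem has a solution. The contribution here is to use this mechanism to prove existence, and to obtain the rest of Lindsay's theorem in the same pass.

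## 2. The likelihood vector

Put $\mathbf f_\theta=(f_\theta(y_1),\dots,f_\theta(y_K))$, define $\mathbf f_Q$ likewise, and let $\Gamma=\{\mathbf f_\theta:\theta\in\Omega\}$. The set $\operatorname{conv}(\Gamma)$ of finite convex combinations of points of $\Gamma$ consists of the vectors $\mathbf f_Q$ with $Q$ finitely supported. For $\mathbf p\in[0,\infty)^K$ let

$$\ell(\mathbf p)=\prod_k p_k^{n_k},\qquad \phi(\mathbf p)=\log\ell(\mathbf p),$$

with $\log 0=-\infty$. Thus $L(Q)=\ell(\mathbf f_Q)$, and $\ell$ is continuous and homogeneous of degree $n$.

When $\mathbf q$ has positive coordinates and $L(Q)>0$, define

$$\Phi(\mathbf p;\mathbf q)=\sum_k n_k\Big(\frac{p_k}{q_k}-1\Big),\qquad D(\theta;Q)=\Phi(\mathbf f_\theta;\mathbf f_Q).$$

Two elementary facts will be used. If $\Gamma$ is bounded, termwise integration gives

$$\int D(\theta;Q)\,dP(\theta)=\Phi(\mathbf f_P;\mathbf f_Q),\qquad P\in\mathscr M. \tag{2.1}$$

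Since $\log t\le t-1$, with equality only at $t=1$,

$$\phi(\mathbf p)-\phi(\mathbf q)\le\Phi(\mathbf p;\mathbf q),\quad\text{with equality only if }\mathbf p=\mathbf q. \tag{2.2}$$

Nothing below uses the fact that the coordinates of $\mathbf f_\theta$ are values of a common density. Independent observations with different kernels are therefore covered by taking $K=n$.

## 3. Existence and support size

**THEOREM 3.1.** *Suppose that $\Gamma$ is compact and (1.1) holds. Then there is a $\hat Q\in\mathscr M$ with at most $K$ support points such that $\hat{\mathbf f}=\mathbf f_{\hat Q}$ has positive coordinates and:*

(a) *$D(\theta;\hat Q)\le0$ for every $\theta\in\Omega$;*

(b) *$\hat Q$ maximizes $L$ over $\mathscr M$, and every maximizer $Q$ has $\mathbf f_Q=\hat{\mathbf f}$;*

(c) *$\hat{\mathbf f}$ is the unique maximizer of $\phi$ on $\operatorname{conv}(\Gamma)$, and it lies on the boundary of that set.*

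**PROOF.** *Step 1: maximize over $K+1$ atoms.* The continuous function $\ell(\sum_{j=0}^K\pi_j\mathbf v_j)$ attains a maximum $M$ on the compact set where $\mathbf v_j\in\Gamma$, $\pi_j\ge0$ and $\sum\pi_j=1$. Let $\hat{\mathbf f}=\sum\pi_j\mathbf v_j$ attain it. By (1.1), some average of $K$ points of $\Gamma$ has all coordinates positive. Hence $M>0$, and $\hat{\mathbf f}$ has positive coordinates. By homogeneity,

$$\ell\Big(\sum_{j=0}^K a_j\mathbf u_j\Big)\le M\Big(\sum_{j=0}^K a_j\Big)^n\qquad\text{for all } a_j\ge0,\ \mathbf u_j\in\Gamma. \tag{3.1}$$

*Step 2: free one atom.* The $K+1$ vectors $\pi_j\mathbf v_j$ in $\mathbb R^K$ satisfy a nontrivial relation $\sum c_j\pi_j\mathbf v_j=\mathbf 0$. Divide by a coefficient of largest modulus and renumber, so that $c_0=1$ and all $|c_j|\le1$. Then

$$\hat{\mathbf f}=\sum(1+c_j)\pi_j\mathbf v_j=\sum(1-c_j)\pi_j\mathbf v_j$$

are two representations with nonnegative weights. Since $\ell(\hat{\mathbf f})=M>0$, (3.1) shows that each has total weight at least $1$. The two totals add to $2$, so each equals $1$. The second representation gives no weight to $\mathbf v_0$. Thus $\hat{\mathbf f}=\mathbf f_{\hat Q}$ for a probability measure $\hat Q$ with at most $K$ support points.

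*Step 3: move the free atom.* For any $\theta\in\Omega$ and $\varepsilon>0$, the vector $\hat{\mathbf f}+\varepsilon\mathbf f_\theta$ is now a combination of $K+1$ points of $\Gamma$ with total weight $1+\varepsilon$. Taking logarithms in (3.1) gives

$$\sum_k n_k\log\Big(1+\varepsilon\,\frac{f_\theta(y_k)}{\hat f_k}\Big)\le n\log(1+\varepsilon).$$

Divide by $\varepsilon$ and let $\varepsilon\downarrow0$ to obtain (a).

*Step 4: integrate.* For every $Q\in\mathscr M$, (2.2), (2.1) and (a) give

$$\phi(\mathbf f_Q)-\phi(\hat{\mathbf f})\le\Phi(\mathbf f_Q;\hat{\mathbf f})=\int D(\theta;\hat Q)\,dQ(\theta)\le0, \tag{3.2}$$

and the first inequality is strict unless $\mathbf f_Q=\hat{\mathbf f}$. This proves (b) and the first part of (c). For each $\varepsilon>0$ the vector $(1+\varepsilon)\hat{\mathbf f}$ has a larger value of $\phi$, so it lies outside $\operatorname{conv}(\Gamma)$. Hence $\hat{\mathbf f}$ is a boundary point. □

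## 4. The gradient characterization

Write $d(Q)=\sup_\theta D(\theta;Q)$. If $L(Q)=0$, some denominator in $\Phi(\,\cdot\,;\mathbf f_Q)$ vanishes. In view of (1.1) and the positivity of $\hat{\mathbf f}$, we then set $d(Q)=\Phi(\hat{\mathbf f};\mathbf f_Q)=+\infty$.

**THEOREM 4.1.** *Suppose that $\Gamma$ is compact and (1.1) holds.*

A. *For $Q\in\mathscr M$ the following are equivalent:* (a) *$Q$ maximizes $L$;* (b) *$Q$ minimizes $d$;* (c) *$d(Q)=0$.*

B. *For all $Q_0,Q_1\in\mathscr M$,*

$$\Phi(\mathbf f_{Q_0};\hat{\mathbf f})\le0=\Phi(\hat{\mathbf f};\hat{\mathbf f})\le\Phi(\hat{\mathbf f};\mathbf f_{Q_1}).$$

C. *Every maximizer $Q$ of $L$ is concentrated on the set $\{\theta:D(\theta;Q)=0\}$.*

**PROOF.** Exchanging the roles of $Q$ and $\hat Q$ in (3.2) gives

$$0\le\phi(\hat{\mathbf f})-\phi(\mathbf f_Q)\le\Phi(\hat{\mathbf f};\mathbf f_Q)\le d(Q), \tag{4.1}$$

which holds by convention when $L(Q)=0$. Part B is contained in (3.2) and (4.1).

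By (4.1), $d\ge0$, and $d(Q)=0$ forces $Q$ to be a maximizer. Conversely, a maximizer $Q$ has $\mathbf f_Q=\hat{\mathbf f}$, so $D(\cdot\,;Q)=D(\cdot\,;\hat Q)\le0$ and $d(Q)=0$. In particular the minimum of $d$ is $0$, and part A follows.

For a maximizer $Q$, the nonpositive function $D(\cdot\,;Q)$ has $Q$-integral $\Phi(\mathbf f_Q;\mathbf f_Q)=0$. It therefore vanishes $Q$-almost everywhere, which is part C. □

**REMARK.** No topology on $\Omega$ has been assumed, so part C is stated in terms of measure. It places every atom of $Q$ in the zero set of $D$. If $\Omega$ is a topological space and $\theta\mapsto\mathbf f_\theta$ is continuous, then $\{D<0\}$ is an open null set, and the closed support of $Q$ lies in the zero set as well.

## 5. Nonclosed curves; Carathéodory's theorem

Closedness of $\Gamma$ was used only to attain the maximum in Step 1. The same proof therefore covers some familiar models in which $\Gamma$ is not closed. For these, Lindsay (1983, Section 3) suggests passing to the closure and examining the limit points; Jiang and Guntuboyina (2021) carry this out for mixtures of regressions.

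**COROLLARY 5.1.** *Suppose that (1.1) holds, that $\Gamma$ is bounded, and that every point of its closure is coordinatewise at most some point of $\Gamma$. Then the conclusions of Theorems 3.1 and 4.1 hold.*

**PROOF.** In Step 1, maximize with the $\mathbf v_j$ in the closure of $\Gamma$. Then replace each $\mathbf v_j$ by a point of $\Gamma$ that dominates it. Since $\ell$ is nondecreasing in each coordinate, the maximum is still attained. The rest of the argument is unchanged. □

**EXAMPLE.** For normal location mixtures with known variance, the only limit point that can be missing from $\Gamma$ is $\mathbf 0$. For uniform densities on $(0,\theta]$, with $0<y_1<\dots<y_K$, the missing points are the limits of $\mathbf f_\theta$ as $\theta\uparrow y_k$, $k\ge2$. Each is dominated by the vector at $\theta=y_k$. The corollary applies in both cases.

Finally, the results quoted in the usual proof are not minor auxiliaries: items 1 and 3 of the introduction are special cases of Theorem 3.1 itself.

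**PROPOSITION 5.2.** *Let $S\subset\mathbb R^m$ be compact, and let $\mathbf z$ be the mean of a probability measure $P$ on $S$. Then $\mathbf z$ is a convex combination of at most $m+1$ points of $S$.*

**PROOF.** Take $\Omega=S$ and $K=m+1$. For $\mathbf s\in S$ define a density on $\{1,\dots,K\}$ by

$$f_{\mathbf s}(k)=\frac1K+\eta(s_k-z_k)\quad(k\le m),\qquad f_{\mathbf s}(K)=\frac1K-\eta\sum_{k\le m}(s_k-z_k),$$

where $\eta>0$ is small enough to make all these values positive. Let each of $1,\dots,K$ be observed once. By the inequality of arithmetic and geometric means, $L(Q)\le K^{-K}$, with equality exactly when $\mathbf f_Q$ is uniform, that is, when $Q$ has mean $\mathbf z$. The measure $P$ attains this bound. Hence so does the measure $\hat Q$ of Theorem 3.1, which has at most $m+1$ support points. □

Any self-contained proof of Lindsay's theorem thus includes a proof of Carathéodory's. In Section 3 that work is done by the single linear dependence of Step 2.
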